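\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Sharp detection thresholds in sphericity testing under high-dimensional incomplete data with general missing patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far a covariance matrix must be from sphericity, in operator norm, for the departure to be detected consistently from incomplete normal data. The missing pattern is arbitrary, provided that every pair of variables is observed together in a fraction of the sample that is bounded away from zero. The dimension and the sample size may diverge at any relative rate. We prove that the problem has a sharp threshold and identify it, including the constant. Above the threshold, a test based on weighted $U$-statistics is uniformly consistent. Below it, every test of vanishing size has vanishing minimum power. The threshold is the value of a variational problem in the pairwise sample sizes $N_{ij}$. In an explicit range, which contains all the monotone designs where the likelihood ratio test exists, it equals the square root of the largest eigenvalue of the matrix $(1/N_{ij})$. We also obtain the sharp threshold for a single spike of unknown direction. The two thresholds agree for complete data, but can differ as soon as the data are two-step monotone. Finally, we evaluate exactly how much is gained by retaining the incomplete observations.
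\end{abstract}

\section{Introduction}
We consider testing
\begin{align}
H_0:\Sigma=\sigma^2I_p\quad\text{vs.}\quad H_1:\Sigma\ne\sigma^2I_p\label{eq:hyp}
\end{align}
from $N$ partially observed $p$-variate normal vectors, where the mean and $\sigma^2>0$ are unknown. Rejection of $H_0$ is the usual justification for looking for principal components. It is therefore important to know how strong a component must be to be detectable, and how the answer depends on which entries are missing.

For complete data, \cite{Mauchly} derived the likelihood ratio test (LRT), and \cite{John} derived the locally most powerful invariant test. \cite{LW} and \cite{CZZ} studied quadratic statistics that remain usable when $p>N$, and \cite{CM} found the minimax rate for testing an identity covariance in Frobenius norm. \cite{BBP} discovered the phase transition of the largest sample eigenvalue at spike size $\sqrt{p/N}$. Subsequently, \cite{OMH} proved contiguity below this value, and \cite{PWBM} obtained further lower bounds by a second moment method with conditioning on the noise.

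For monotone incomplete data, \cite{CR} obtained the null moments of the likelihood ratio, and \cite{SYS} derived large-sample expansions. Recently, \cite{SN} derived a high-dimensional Edgeworth expansion with computable error bounds in the two-step case. Their simulations suggest that the incomplete observations improve the power, and they left open the case where $p$ exceeds the number of complete observations. For independently missing entries, \cite{BZ} obtained minimax testing rates over smoothness classes, while \cite{LPYZ} and \cite{CLYZ} studied linear spectral statistics and spiked eigenvalues, respectively.

The closest sharp results concern a low-rank signal drawn from a known prior and observed in inhomogeneous additive noise. These include the work of \cite{BR} and \cite{GKKZ} on information limits; \cite{PKK}, \cite{MKK} and \cite{BCSH} on spectral methods for block variance profiles; and \cite{DK} on lower bounds for general profiles. \cite{DHL} found thresholds for two-view models with complete data. In addition, the square root of the spectral radius of a variance profile governs the non-backtracking method of \cite{SM}. However, to our knowledge, the exact minimax threshold for \eqref{eq:hyp} is not known even for two-step monotone data. In this problem the rank, the signs and the directions of the departure are unknown, and the least favorable ones have to be found.

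We solve this problem for general missing patterns, with no condition on $p/N$. Our statistics are weighted versions of the cycle statistics of \cite{KV} and \cite{BM}, and the weights are analogous to those of \cite{PKK}. The lower bound uses the conditioning idea of \cite{PWBM}. Its main new ingredient is a matrix inequality (Lemma \ref{lem:key}) that applies to indefinite perturbations of any size. This is needed because the least favorable alternatives have, in general, eigenvalues on both sides of $\sigma^2$.

The paper proceeds as follows. In Section \ref{sec:setup}, we describe the data and the criterion, and examine the LRT. In Section \ref{sec:main}, we state the main theorems and reduce a general pattern to finitely many blocks. In Section \ref{sec:upper}, we construct the test, and in Section \ref{sec:lower}, we prove that it cannot be improved. Section \ref{sec:ex} gives numerical examples, and Section \ref{sec:conc} concludes. The remaining proofs are in Appendices \ref{app:A}--\ref{app:E}.

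\section{Sphericity test under incomplete data}\label{sec:setup}
Let $x_1,\dots,x_N$ be i.i.d.\ $N_p(\mu,\Sigma)$. The missing pattern is a non-random matrix $M\in\{0,1\}^{N\times p}$, and variable $j$ of subject $a$, denoted by $x_{aj}$, is observed if and only if $M_{aj}=1$. A random pattern independent of the data is treated by conditioning. Put
\[
N_{ij}=\sum_{a=1}^NM_{ai}M_{aj},\qquad\Omega=(N_{ij}),\qquad Q=(1/N_{ij}),\qquad c=\frac pN,\qquad m=\min(N,p).
\]
Throughout, we assume that, for a fixed $\delta\in(0,1]$,
\begin{align}
\min_{i,j}N_{ij}\ge\delta N\qquad\text{and}\qquad m\to\infty.\label{eq:A}
\end{align}
For monotone data with any number of steps and $N_1$ complete observations, the first condition is simply $N_1/N\ge\delta$. The ratio $c$ may tend to zero or to infinity.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order. The letter $C$ denotes constants that do not depend on $N,p,M,\mu$ or $\Sigma$.

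The departure from sphericity is measured by $\Delta=p\Sigma/\tr\Sigma-I_p$. We consider the general and the spiked alternatives
\[
\mathcal A(h)=\{\Sigma\succ0:\|\Delta\|\ge h\},\qquad
\mathcal A_+(h)=\{\sigma^2(I_p+\theta\theta^\top):\sigma^2>0,\ |\theta|^2\ge h\},
\]
where $\mu$ is unrestricted. We call a sequence $h$ a \emph{sharp threshold} for $\mathcal A$, and similarly for $\mathcal A_+$, if the following hold for every $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] There are tests whose size tends to $0$ and whose minimum power over $\mathcal A((1+\eps)h)$ tends to $1$.
\item[(ii)] For all tests whose size tends to $0$, the minimum power over $\mathcal A((1-\eps)h)$ tends to $0$.
\end{itemize}

In two-step monotone data, the first $p_1$ variables are observed for all $N=N_1+N_2$ subjects and the last $p_2=p-p_1$ variables only for the first $N_1$. If $N_1>p$, the likelihood ratio is
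\[
\lambda=|\widehat\Sigma_{11}|^{N/2}|\widehat\Sigma_{22\cdot1}|^{N_1/2}(\widetilde\sigma^2)^{-(Np_1+N_1p_2)/2},
\]
in terms of the maximum likelihood estimators. When $p/N_1$ has a limit in $(0,1)$, the cumulants in \citet[Section 3]{SN} show that the centered statistic $-(2/N)\log\lambda$ is asymptotically normal under $H_0$, with variance bounded away from zero. Multiplying the first variable by $\sqrt{1+h}$ shifts it by only $h-\log(1+h)+o_P(1)$. Thus the LRT does not satisfy (i) for any fixed $h$, however large, and a different test is required even when $N_1>p$.

\section{Detection thresholds}\label{sec:main}
\subsection{Main results}
For a symmetric $p\times p$ matrix $H$, let
\[
\kappa(H)=\|\Omega\circ H\circ H\|^{1/2}=\bigl\|(N_{ij}H_{ij}^2)\bigr\|^{1/2},
\]
and define
\begin{align*}
h_*&=\max\{\|H\|:I_p+H\succeq0,\ \kappa(H)\le1\},\\
h_+&=\max\{\|H\|:H\succeq0,\ \kappa(H)\le1\}.
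\end{align*}

\begin{thm}\label{thm:1}
Under \eqref{eq:A}, $h_*$ is a sharp threshold for $\mathcal A$, and $h_+$ is a sharp threshold for $\mathcal A_+$.
\end{thm}

Parts (i) and (ii) are proved in Sections \ref{sec:upper} and \ref{sec:lower}, respectively. The thresholds are evaluated in the following theorem.

\begin{thm}\label{thm:2}
\begin{itemize}
\item[\rm(a)] We have $c\le h_+^2\le h_*^2\le\lambda_{\max}(Q)\le c/\delta$. Moreover,
\begin{align}
h_*=\sqrt{\lambda_{\max}(Q)}\label{eq:explicit}
\end{align}
if and only if $\lambda_{\min}(Q)\ge-\sqrt{\lambda_{\max}(Q)}$. This holds whenever $p\le2\min_{i,j}N_{ij}$. If \eqref{eq:explicit} holds and $Q$ has a negative eigenvalue, then $h_+<h_*$.
\item[\rm(b)] The maximum defining $h_+$ is attained at a matrix of rank one, and
\[
h_+^2=\min_{z\in[0,\infty)^N,\ |z|=1}\ \sum_{j=1}^p\Bigl(\sum_{a=1}^NM_{aj}z_a\Bigr)^{-2}.
\]
\item[\rm(c)] If $p/N\to\infty$, then $h_*/h_+\to1$.
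\end{itemize}
\end{thm}

The proof of Theorem \ref{thm:2} is given in Appendix \ref{app:A}. For complete data, both thresholds reduce to $\sqrt{p/N}$.

\subsection{Reduction to finitely many blocks}
Let $J_1,\dots,J_d$ be a partition of the variables into cells of sizes $p_1,\dots,p_d$, and let $M_r$ consist of the columns of $M$ in $J_r$. Put
\[
\alpha_{ar}=\frac1{p_r}\sum_{j\in J_r}M_{aj},\qquad\widetilde M_r=(M_{aj}-\alpha_{ar})_{a\le N,\,j\in J_r},\qquad\bar N_{rs}=\sum_a\alpha_{ar}\alpha_{as}.
\]
Then $\bar N_{rs}\ge\delta N$ is the average of $N_{ij}$ over the block $J_r\times J_s$.

\begin{lem}\label{lem:part}
For each $\eta\in(0,1)$ there is $d_0$ such that, for all large $p$, every pattern has a partition with $p_r\ge p/d_0$ and $\|\widetilde M_r\|^2\le\eta Np_r$ for all $r$.
\end{lem}

From now on we use such a partition, with $\eta$ sufficiently small in terms of $\eps$ and $\delta$ only. For monotone data with a bounded number of steps of comparable widths, the steps themselves will do. For a symmetric $p\times p$ matrix $W$ and a symmetric $d\times d$ matrix $G$, let
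\[
q(W)=\|W\circ W\circ Q\|^{1/2},\qquad\bar\kappa(G)=\bigl\|(\bar N_{rs}G_{rs}^2/\sqrt{p_rp_s})\bigr\|^{1/2}.
\]
The next two lemmas provide the weights of the test and the least favorable alternative.

\begin{lem}\label{lem:W}
Suppose that $H\succeq-I_p$ and $\|H\|\ge(1+\eps)h_*$, or that $H\succeq0$ and $\|H\|\ge(1+\eps)h_+$. Then there is a symmetric $W\ne0$, constant on each block, with $\|W\circ H\|\ge(1+3\eps/4)q(W)$.
\end{lem}

\begin{lem}\label{lem:G}
Let $\gamma=\eps/4$. There is a symmetric $d\times d$ matrix $G$ with
\[
G\succeq-(1-2\gamma)I_d,\qquad\bar\kappa(G)^2\le1-2\gamma,\qquad(1-3\gamma)h_*\le\|G\|\le h_*.
\]
The same holds with $h_+$ in place of $h_*$ and with $G\succeq0$ of rank one.
\end{lem}

Lemmas \ref{lem:part}--\ref{lem:G} are proved in Appendix \ref{app:B}.

\section{Upper bounds}\label{sec:upper}
For an ordered triple $t=(a,b,b')$ of distinct subjects and $\xi\in\mathbb R$, define the $p\times p$ matrix $Y_t(\xi)$ by
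\[
Y_t(\xi)_{ij}=\frac{M_{ai}M_{aj}M_{bi}M_{b'j}}{N_{ij}N_{ii}N_{jj}}\bigl\{(x_{ai}-x_{bi})(x_{aj}-x_{b'j})-\xi1_{\{i=j\}}\bigr\}.
\]
It involves only observed entries. Let $\widehat\sigma^2$ be the average of the $p$ unbiased sample variances, and put
\[
S_k(W,\xi)=\sum\tr\bigl[(W\circ Y_{t_1}(\xi))\cdots(W\circ Y_{t_k}(\xi))\bigr],\qquad
T_k(W)=\frac{S_k(W,\widehat\sigma^2)}{\widehat\sigma^{2k}},
\]
where the sum is over all $k$-tuples of pairwise disjoint triples. The statistic $T_k(W)$ is location and scale invariant, and it is defined for every $p$.

\begin{lem}\label{lem:mom}
Fix $k\ge2$ and let $D=\sqrt c+\|\Delta\|_F$. Uniformly in $\mu$, $\Sigma$ and symmetric $W$ with $|W_{ij}|\le1$,
\[
T_k(W)=\tr(W\circ\Delta)^k+Z+O_P(m^{-1/2}D^k),
\]
where $\E Z=0$ and $\E Z^2\le2k\tr(W\circ W\circ Q)^k+Cm^{-1/2}D^{2k}$.
\end{lem}

The proof of Lemma \ref{lem:mom} is given in Appendix \ref{app:C}. Take $L\ge1$, an integer $n\ge8L\sqrt{d_0}/\eps$, and an even $k$ with $(1+\eps/2)^k\ge2(1+\eps/4)^k$. Let $\mathcal W$ be the set of symmetric block-constant matrices with entries in $n^{-1}\mathbb Z$ and $\max|W_{ij}|=1$, so that $\#\mathcal W\le(2n+1)^{d_0^2}$. We reject $H_0$ when
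\begin{align}
T_2(\mathbf 1\mathbf 1^\top)>\frac{L^2c}2\qquad\text{or}\qquad\max_{W\in\mathcal W}\frac{T_k(W)}{q(W)^k}>\Bigl(1+\frac\eps4\Bigr)^k.\label{eq:test}
\end{align}

For $W\in\mathcal W$ we have $q(W)^2\ge c/d_0$. Since $W\circ W$ has rank at most $d_0$ and $1/N\le Q_{ij}\le1/(\delta N)$, we also have $\|W\circ W\circ Q\|_F\le\sqrt{d_0}\,q(W)^2/\delta$. Hence $\tr(W\circ W\circ Q)^k\le d_0\delta^{-2}q(W)^{2k}$. Moreover, $\tr Q^2\le c^2/\delta^2$. By Lemma \ref{lem:mom} and Chebyshev's inequality, the size of \eqref{eq:test} is at most
\begin{align}
\frac{16}{\delta^2L^4}+\frac{2kd_0(2n+1)^{d_0^2}}{\delta^2(1+\eps/4)^{2k}}+o(1).\label{eq:err}
\end{align}

We next bound the Type II error. If $\|\Delta\|_F>L\sqrt c$, then $D\le2\|\Delta\|_F$, and the probability that $T_2(\mathbf 1\mathbf 1^\top)\le\|\Delta\|_F^2/2$ is at most $16/(\delta^2L^4)+o(1)$. We may therefore assume that $\|\Delta\|_F\le L\sqrt c$.

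If $\Sigma\in\mathcal A((1+\eps)h_*)$, we apply Lemma \ref{lem:W} to $H=\Delta$. If $\Sigma\in\mathcal A_+((1+\eps)h_+)$, we apply it to $H=(1+\eps)h_+\theta\theta^\top/|\theta|^2$. In the latter case, $\Delta$ is $H-p^{-1}\|H\|I_p$ multiplied by a factor of at least $(1+\|H\|/p)^{-1}=1-o(1)$. In both cases we obtain $W^*$ with $\max|W^*_{ij}|=1$ and
\[
\|W^*\circ\Delta\|\ge(1+3\eps/4-o(1))\,q(W^*).
\]
Rounding its entries toward zero gives $W\in\mathcal W$ with $q(W)\le q(W^*)$ and $\|(W-W^*)\circ\Delta\|\le L\sqrt c/n\le\eps q(W)/8$. Since $k$ is even, for large $m$,
\[
\tr(W\circ\Delta)^k\ge(1+\eps/2)^kq(W)^k\ge2(1+\eps/4)^kq(W)^k.
\]
Thus the maximum Type II error is also bounded by \eqref{eq:err}.

Choosing first $L$, then $n$, and then $k$ makes the limit of \eqref{eq:err} arbitrarily small. Letting these constants increase sufficiently slowly proves (i) in Theorem \ref{thm:1}. We note that, when \eqref{eq:explicit} holds, the single weight $W=\mathbf 1\mathbf 1^\top$ suffices for $\mathcal A$, because $q(\mathbf 1\mathbf 1^\top)=h_*$.

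\section{Lower bounds}\label{sec:lower}
Let $\gamma$ and $G$ be as in Lemma \ref{lem:G}. Let $v_1,\dots,v_d$ be independent and uniform on the unit spheres of $\mathbb R^{J_1},\dots,\mathbb R^{J_d}$, and let $V$ be the $p\times d$ block-diagonal matrix with these columns. We take
\[
\mu=0,\qquad\Sigma=I_p+VGV^\top.
\]
Since $\tr G/p$ is both $o(1)$ and $o(\|G\|)$, this matrix belongs to $\mathcal A((1-\eps)h_*)$ for large $m$. In the rank-one case it belongs to $\mathcal A_+((1-\eps)h_+)$. The rest of the proof is common to both cases.

Let $P_V$ be the law of the observed data, and let $P_0$ be the law for $\mu=0$ and $\Sigma=I_p$. Let $V_a$ consist of the rows of $V$ observed for subject $a$. Write $\ell_a(V,B)$ for the likelihood ratio of $N(0,I+V_aBV_a^\top)$ to $N(0,I)$ at the observed part of $x_a$. Then $dP_V/dP_0=\mathcal L_V=\prod_a\ell_a(V,G)$.

We shall construct a set $\mathcal V$ with $\Pr(V\in\mathcal V)\to1$, and events $\mathcal E_V$ with $P_V(\mathcal E_V)\to1$ uniformly on $\mathcal V$, such that
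\begin{align}
\E[\Phi(V,V');\,V,V'\in\mathcal V]=O(1),\qquad\Phi(V,V')=\E_0[\mathcal L_V\mathcal L_{V'};\,\mathcal E_V\cap\mathcal E_{V'}].\label{eq:goal}
\end{align}
Here $V'$ is an independent copy of $V$. By the Cauchy--Schwarz inequality, \eqref{eq:goal} shows that the average power of any test $\varphi$ is at most $C(\E_0\varphi)^{1/2}+o(1)$. This implies (ii).

\subsection{Preliminary inequalities}
Put $f(x)=\{-\log(1-x^2)\}^{1/2}$. On $(0,1)$, the ratio $f(x)/x$ is increasing and at least $1$. Let $A\ge1$ be a Lipschitz constant of $f$ on $[0,1-\gamma/4]$. Denote the Kullback--Leibler divergence of $N_d(0,I+G)$ from $N_d(0,I+B)$ by
\[
\KL(G,B)=\tfrac12\bigl[\tr\{(I+B)^{-1}(I+G)\}-d-\log\det\{(I+B)^{-1}(I+G)\}\bigr].
\]
The untruncated moment $\E_0\mathcal L_V\mathcal L_{V'}$ can be infinite. On typical data, however, $G$ can be replaced by another matrix $B$ at the price of this divergence. The following lemma, in which $G$ is arbitrary, bounds the total cost.

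\begin{lem}\label{lem:key}
Let $I+G\succ0$ and $R=\diag(\rho_1,\dots,\rho_d)$ with $0\le\rho_r<1$. There is a symmetric $B$ such that
\[
\|R^{1/2}BR^{1/2}\|<1,\qquad I+G\preceq(1+\|I+G\|\,\|R\|)(I+B),
\]
and
\[
2\KL(G,B)-\frac12\log\det\{I-(BR)^2\}\le\frac12\sum_{r,s}G_{rs}^2f(\rho_r)f(\rho_s).
\]
\end{lem}

The proof of Lemma \ref{lem:key} is given in Appendix \ref{app:D}. We now describe the overlaps of $V$ and $V'$. We have $V_a^\top V_a'=\diag(o_{a1},\dots,o_{ad})$, where
\[
o_{ar}=\alpha_{ar}\rho_r+e_{ar},\qquad\rho_r=v_r^\top v_r',\qquad(e_{ar})_{a\le N}=\widetilde M_r\diag(v_r)v_r'.
\]
Set
\[
\bar e_r=\Bigl(\frac1N\sum_ae_{ar}^2\Bigr)^{1/2},\qquad\Xi=\frac12\sum_rp_r\Bigl\{f(\rho_r)+\frac A\delta\bar e_r\Bigr\}^2.
\]
Suppose that $0\le F_{ar}\le\alpha_{ar}f(\rho_r)+g_{ar}$, where $g_{ar}\ge0$ has root mean square $\bar g_r$ over $a$. Since $\bar N_{rs}\ge\delta N$, we have $\sum_aF_{ar}F_{as}\le\bar N_{rs}\{f(\rho_r)+\bar g_r/\delta\}\{f(\rho_s)+\bar g_s/\delta\}$. Hence the bound on $\bar\kappa(G)$ gives
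\begin{align}
\sum_a\sum_{r,s}G_{rs}^2F_{ar}F_{as}\le(1-2\gamma)\sum_rp_r\{f(\rho_r)+\bar g_r/\delta\}^2.\label{eq:quad}
\end{align}

\begin{lem}\label{lem:pair}
Suppose that $I+V_aBV_a^\top$ and $I+V_a'BV_a'^\top$ are positive definite. Let $O$ be diagonal with $O_{rr}\ge|o_{ar}|$, and suppose that $S=O^{1/2}BO^{1/2}$ satisfies $\|S\|<1$. Then
$\E_0[\ell_a(V,B)\ell_a(V',B)]\le\det(I-S^2)^{-1/2}$.
\end{lem}

\begin{lem}\label{lem:Xi}
There is a set $\mathcal V_1$ with $\Pr(V\in\mathcal V_1)\to1$ and $\E[e^{(1-\gamma)\Xi};\,V\in\mathcal V_1]=O(1)$.
\end{lem}

Lemmas \ref{lem:pair} and \ref{lem:Xi}, and Lemma \ref{lem:net} below, are proved in Appendix \ref{app:E}.

\subsection{Small overlaps}
Let $\mathcal S$ be the event that $\|G\|\max_{a,r}|o_{ar}|\le\gamma$. On $\mathcal S$, we use Lemma \ref{lem:pair} with $B=G$ and $O_{rr}=|o_{ar}|$, and then \eqref{eq:quad} with $F_{ar}=|o_{ar}|$. This gives
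\[
\log\E_0\mathcal L_V\mathcal L_{V'}\le\frac1{2(1-\gamma^2)}\sum_a\sum_{r,s}G_{rs}^2|o_{ar}o_{as}|\le\frac{1-2\gamma}{1-\gamma^2}\,\Xi\le(1-\gamma)\Xi.
\]
By Lemma \ref{lem:Xi}, the contribution of $\mathcal S$ to \eqref{eq:goal} is $O(1)$ for any $\mathcal V\subset\mathcal V_1$ and any $\mathcal E_V$. If $\|G\|\le\gamma$, then $\mathcal S$ always occurs, and the proof is complete without truncating the data.

\subsection{Large overlaps}
By passing to subsequences, we may now assume that $\|G\|>\gamma$. Since $\|G\|^2\le c/\delta$, we then have $p\ge\delta\gamma^2N$. Call an $N\times d$ array $\hat o$ \emph{admissible} if $0\le\hat o_{ar}\le\alpha_{ar}+3\gamma/2$, and put $\omega=N^{5/12}p^{-1/2}$, which tends to zero.

\begin{lem}\label{lem:net}
There are a set $\mathcal V\subset\mathcal V_1$ with $\Pr(V\in\mathcal V)\to1$, a non-random set $\mathcal K$ of arrays, and a non-random finite set $\mathcal O$ of admissible arrays, such that the following hold for large $m$.
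\begin{itemize}
\item[\rm(a)] If $V\in\mathcal V$, then $V_a^\top V_a\preceq\diag(\alpha_{a1}+\gamma,\dots,\alpha_{ad}+\gamma)$ for all $a$.
\item[\rm(b)] $\Pr(\mathcal S^c)\le e^{-N/C}$ and $\Pr(V\in\mathcal V,\ o\notin\mathcal K)\le\exp(-N^{13/12}/5)$.
\item[\rm(c)] $\log\#\mathcal O\le CN^{1/3}\log N$, and all entries of the arrays in $\mathcal O$ are at most $CN^{7/12}p^{-1/2}$.
\item[\rm(d)] If $V,V'\in\mathcal V$ and $o\in\mathcal K$, some $\hat o\in\mathcal O$ satisfies $|o_{ar}|\le\hat o_{ar}\le|o_{ar}|+2\omega$ for all $a,r$.
\end{itemize}
\end{lem}

First, we change the likelihood ratio. Fix an admissible $\hat o$ and put
\[
\beta_{ar}=\alpha_{ar}+2\gamma,\quad\beta_a=\diag(\beta_{ar})_r,\quad G_a=\beta_a^{1/2}G\beta_a^{1/2},\quad R_a=\diag(\hat o_{ar}/\beta_{ar})_r.
\]
Then $G_a\succeq-(1-4\gamma^2)I$ and $\|R_a\|\le1-\gamma/4$. Apply Lemma \ref{lem:key} to $(G_a,R_a)$, and write the resulting matrix as $\widetilde B_a=\beta_a^{1/2}B_a\beta_a^{1/2}$. For $V\in\mathcal V$, the matrix $\widetilde V=V_a\beta_a^{-1/2}$ is a contraction, and
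\begin{align*}
\Sigma_a&:=I+V_aGV_a^\top=(I-\widetilde V\widetilde V^\top)+\widetilde V(I+G_a)\widetilde V^\top,\\
\Sigma_a^B&:=I+V_aB_aV_a^\top=(I-\widetilde V\widetilde V^\top)+\widetilde V(I+\widetilde B_a)\widetilde V^\top.
\end{align*}
By the data processing inequality, the divergence of $N(0,\Sigma_a)$ from $N(0,\Sigma_a^B)$ is at most $\KL(G_a,\widetilde B_a)$. The order relation in Lemma \ref{lem:key} also passes to $\Sigma_a$ and $\Sigma_a^B$. Thus $\Lambda_a=\Sigma_a^{1/2}(\Sigma_a^B)^{-1}\Sigma_a^{1/2}-I$ has its eigenvalues in $(-1,\|I+G_a\|\|R_a\|]$, and
\begin{align}
\|\Lambda_a\|\le1+C\sqrt c\,\max_r\hat o_{ar}.\label{eq:Lam}
\end{align}
The matrix $\Lambda_a$ vanishes on the orthogonal complement of the range of $V_a$. Let $u_a$ be the projection of $\Sigma_a^{-1/2}x_a^{\rm obs}$ onto that range. Under $P_V$, the $u_a$ are independent standard normal vectors of dimension at most $d$. Separating the mean of the log-likelihood ratio from its fluctuation, we obtain
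\begin{align}
\mathcal L_V\le\exp\Bigl\{Z_V(\hat o)+\sum_a\KL(G_a,\widetilde B_a)\Bigr\}\prod_a\ell_a(V,B_a),\label{eq:tilt}
\end{align}
where $Z_V(\hat o)=\frac12\sum_a(u_a^\top\Lambda_au_a-\tr\Lambda_a)$.

We next define the truncation by
\[
\mathcal E_V=\Bigl\{\max_{\hat o\in\mathcal O}Z_V(\hat o)\le N^{5/6},\quad\sum_a|u_a|^4\le4d^2N\Bigr\}.
\]
For $\hat o\in\mathcal O$, \eqref{eq:Lam} gives $\|\Lambda_a\|\le CN^{1/12}$. Bernstein's inequality for weighted $\chi^2$ variables then gives $P_V(Z_V(\hat o)>N^{5/6})\le\exp(-N^{1/2}/C)$. A union bound over $\mathcal O$, and Chebyshev's inequality for the second condition, show that $P_V(\mathcal E_V)\to1$ uniformly on $\mathcal V$.

Finally, we bound $\Phi(V,V')$ for $V,V'\in\mathcal V$. If $o\in\mathcal K$, we take $\hat o$ from Lemma \ref{lem:net}(d). Then $Z_V(\hat o)+Z_{V'}(\hat o)\le2N^{5/6}$ on $\mathcal E_V\cap\mathcal E_{V'}$. If $o\notin\mathcal K$, we take $\hat o_{ar}=|o_{ar}|$, which is admissible by Lemma \ref{lem:net}(a). In this case \eqref{eq:Lam} gives $\sum_a\|\Lambda_a\|^2\le C(N+\Xi)$. By the Cauchy--Schwarz inequality, on $\mathcal E_V\cap\mathcal E_{V'}$,
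\[
Z_V(\hat o)+Z_{V'}(\hat o)\le C\sqrt{N(N+\Xi)}\le C'N+\gamma\Xi/4.
\]
In both cases, the properties of $f$ give
\[
F_{ar}:=\beta_{ar}f(\hat o_{ar}/\beta_{ar})\le\alpha_{ar}f(\rho_r)+A(|e_{ar}|+2\omega).
\]
We apply Lemma \ref{lem:pair} with $O=\diag(\hat o_{ar})_r$, for which $S=R_a^{1/2}\widetilde B_aR_a^{1/2}$. Together with Lemma \ref{lem:key} and \eqref{eq:quad}, it yields
\begin{align*}
\sum_a\bigl\{2\KL(G_a,\widetilde B_a)+\log\E_0[\ell_a(V,B_a)\ell_a(V',B_a)]\bigr\}
&\le\frac12\sum_a\sum_{r,s}G_{rs}^2F_{ar}F_{as}\\
&\le(1-7\gamma/4)\Xi+Cp\omega^2.
\end{align*}
Since $p\omega^2=N^{5/6}$, it follows from \eqref{eq:tilt} that
\[
\log\Phi(V,V')\le(1-3\gamma/2)\Xi+\begin{cases}CN^{5/6}&(o\in\mathcal K),\\ CN&(o\notin\mathcal K).\end{cases}
\]
By H\"older's inequality and Lemma \ref{lem:Xi}, $\E[e^{(1-3\gamma/2)\Xi};\mathcal F]\le C\Pr(\mathcal F)^{\gamma/2}$ for every event $\mathcal F\subset\{V\in\mathcal V\}$. By Lemma \ref{lem:net}(b), the contribution of $\mathcal S^c$ to \eqref{eq:goal} is therefore at most
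\[
C\exp\Bigl(CN^{5/6}-\frac{\gamma N}{2C}\Bigr)+C\exp\Bigl(CN-\frac{\gamma N^{13/12}}{10}\Bigr)\to0.
\]
This proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:1}.

\section{Numerical examples}\label{sec:ex}
\subsection{Two-step monotone data}
We return to the notation at the end of Section \ref{sec:setup}, and let $\tau_1=N_1/N$. Apart from zeros, the eigenvalues of $Q$ are
\[
\lambda_\pm=\frac{\tau_1p_1+p_2\pm\sqrt{(\tau_1p_1-p_2)^2+4p_1p_2}}{2N_1}.
\]
Hence $h_*^2=\lambda_+$ if and only if $\lambda_-^2\le\lambda_+$. In Theorem \ref{thm:2}(b), convexity allows us to take $z$ constant on each of the two groups of subjects, and so
\[
h_+^2=\min_{t\ge0}\Bigl(\frac1{N_1}+\frac{t^2}{N_2}\Bigr)\Bigl(p_2+\frac{p_1}{(1+t)^2}\Bigr).
\]
If the incomplete observations are discarded, both squared thresholds become $p/N_1$.

Table \ref{tab:1} evaluates these formulas. Formula \eqref{eq:explicit} remains valid far beyond $p=N_1$. The incomplete observations lower both thresholds, but they help less against general alternatives than against a spike. Indeed, $\lambda_-<0$ whenever $N_2>0$, and the extremal matrix $Q/\sqrt{\lambda_+}$ has one positive and one negative eigenvalue. For $p_1=p_2\le N_1$ and $N_2/N_1\to\infty$, the values of $N_1h_*^2/p$ and $N_1h_+^2/p$ tend to $(1+\sqrt5)/4\approx0.809$ and $1/2$, respectively.

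\begin{table}[ht]
\centering
\caption{Squared thresholds relative to the complete-case value $p/N_1$, for $p_1=p_2$. The last column gives a range in which the entry for $h_*$ is valid.}
\label{tab:1}
\begin{tabular}{cccc}
\toprule
$N_2/N_1$&$N_1h_*^2/p$&$N_1h_+^2/p$&range\\
\midrule
0&1.000&1.000&all $p$\\
0.5&0.924&0.915&$p\le113N_1$\\
1&0.890&0.867&$p\le45N_1$\\
2&0.860&0.812&$p\le22N_1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Independently missing entries}
Suppose that the $M_{aj}$ are independent with $\Pr(M_{aj}=1)=\pi_j\ge\pi_0>0$, and that $\log p=o(N)$. With probability tending to one, $N_{ij}=(1+o(1))N\pi_i\pi_j$ uniformly in $i\ne j$, and $N_{jj}=(1+o(1))N\pi_j$. Put $w=(1/\pi_j)_j$. Then $\lambda_{\max}(Q)\le(1+o(1))|w|^2/N$, while $H=ww^\top/(\sqrt N|w|)$ has $\kappa(H)\le1+o(1)$. Therefore, both $h_*^2$ and $h_+^2$ are asymptotic to $N^{-1}\sum_j\pi_j^{-2}$.

\section{Conclusions}\label{sec:conc}
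We have determined the sharp minimax thresholds for testing sphericity against general and spiked alternatives, for every missing pattern satisfying \eqref{eq:A} and every relative growth of $p$ and $N$. They depend on the pattern only through the pairwise sample sizes, and they are attained by the test \eqref{eq:test}. In particular, this gives an optimal test for monotone data whose dimension exceeds the sample size, and it quantifies the benefit of the incomplete observations. We have not determined the minimax power at a fixed level below the threshold, or the behavior at the threshold. These questions, and patterns with $\min N_{ij}=o(N)$, remain open.

\appendix
\section{Proof of Theorem \ref{thm:2}}\label{app:A}
(a) The matrix $\mathbf 1\mathbf 1^\top/\sqrt{Np}$ shows that $h_+^2\ge c$, and $Q_{ij}\le1/(\delta N)$ gives $\lambda:=\lambda_{\max}(Q)\le c/\delta$. For a unit vector $v$,
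\[
|v^\top Hv|\le\Bigl(\sum_{i,j}N_{ij}H_{ij}^2|v_iv_j|\Bigr)^{1/2}\Bigl(\sum_{i,j}Q_{ij}|v_iv_j|\Bigr)^{1/2}\le\kappa(H)\sqrt\lambda.
\]
Thus $h_*^2\le\lambda$. If $\lambda_{\min}(Q)\ge-\sqrt\lambda$, then $H=Q/\sqrt\lambda$ is feasible and gives equality.

Conversely, equality forces $(|v_i|)_i$ to be the positive Perron vector of $Q$, and then $H=\pm SQS/\sqrt\lambda$ for a diagonal sign matrix $S$. With the plus sign, feasibility means $\lambda_{\min}(Q)\ge-\sqrt\lambda$. With the minus sign, it means $\lambda\le1$, which implies the same inequality. If $\lambda_{\min}(Q)<0$, none of these matrices is positive semidefinite, so $h_+<h_*$.

Finally, let $N_0=\min N_{ij}$. The entries of $Q-\mathbf 1\mathbf 1^\top/(2N_0)$ have modulus at most $1/(2N_0)$. For $p\le2N_0$, we obtain $\lambda_{\min}(Q)\ge-\min(1,\lambda)\ge-\sqrt\lambda$.

(b) If $H\succeq0$, then $H\succeq H_1=\theta\theta^\top$ for some $\theta$ with $|\theta|^2=\|H\|$. By the Schur product theorem, $\Omega\circ(H-H_1)\circ(H+H_1)\succeq0$. Hence $\kappa(H)\ge\kappa(H_1)=\|M\diag(t)\|$, where $t_j=\theta_j^2$. Therefore, rank one suffices, and
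\[
h_+=\max\Bigl\{\sum_jt_j:t\ge0,\ \|M\diag(t)\|\le1\Bigr\}.
\]
For feasible $t$, a unit vector $z\ge0$ and $y=M^\top z$, we have
$(\sum t_j)^2\le\sum t_j^2y_j^2\sum y_j^{-2}\le\sum y_j^{-2}$.

Let $z$ minimize the last sum over $\{z\ge0,|z|\le1\}$, with minimum $\nu$. The first-order condition is $M(y_j^{-3})_j=\nu z$. In particular, $z_a>0$ for every nonzero row of $M$. For $t_j=y_j^{-2}/\sqrt\nu$, we obtain $M\diag(t)^2M^\top z=z$. Hence $\|M\diag(t)\|=1$ by the Perron--Frobenius theorem, and $\sum t_j=\sqrt\nu$.

(c) This part is not used elsewhere, so we may apply Lemma \ref{lem:G} and the notation of Appendix \ref{app:B}. Put $H=U(G+I_d)U^\top\succeq0$. The function $\bar\kappa$ is a maximum of weighted Frobenius seminorms, and so it is subadditive. By \eqref{eq:kk}, $\kappa(H)\le\sqrt{1+\zeta}\,(1+\sqrt{d_0/c})$, whereas $\|H\|\ge(1-\eps)h_*-1$. Since $h_*\ge\sqrt c\to\infty$, and $\eps$ and $\zeta$ can be arbitrarily small, the result follows.

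\section{Proofs of Lemmas \ref{lem:part}--\ref{lem:G}}\label{app:B}
\begin{proof}[Proof of Lemma \ref{lem:part}]
The argument is a variant of the energy increment used in weak regularity lemmas \citep{FK}. Let $z_j$ be the $j$th column of $M/\sqrt N$, so that $|z_j|\le1$. The empirical covariance of $\{z_j:j\in J_r\}$ is $\Psi_r=\widetilde M_r\widetilde M_r^\top/(Np_r)$. With $b=\eta^2/16$, choose a partition minimizing
\[
\sum_r\frac{p_r}p\Bigl(\tr\Psi_r+b\log\frac p{p_r}\Bigr).
\]
The trivial partition shows that the minimum is at most $1$.

Let $y_j$, $j\in J_r$, be the centered projections of $z_j$ on the leading eigenvector of $\Psi_r$. Since $|y_j|\le2$, the average of $|y_j|$ is at least $\|\Psi_r\|/2$. Splitting $J_r$ by the sign of $y_j$ thus lowers the variance term by at least $(p_r/p)\|\Psi_r\|^2/4$. It raises the other term by at most $(p_r/p)b$. By minimality, $\|\Psi_r\|\le\eta/2$ for all $r$.

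The cells smaller than $p/d_0$ contain a fraction at most $1/(b\log d_0)$ of the variables. Choose $d_0$ so that this is $\eta/16$, and distribute these variables among the other cells in proportion to their sizes, up to rounding. For large $p$, the added variables form a fraction at most $\eta/8$ of each new cell. The new covariance is dominated by the second moment about the old mean, whose norm is at most $\eta/2+4\cdot\eta/8=\eta$.
\end{proof}

We record some consequences. Let $\alpha_r=(\alpha_{ar})_a$. For $i\in J_r$ and $j\in J_s$,
\[
N_{ij}-\bar N_{rs}=(M_{\cdot i}-\alpha_r)^\top M_{\cdot j}+\alpha_r^\top(M_{\cdot j}-\alpha_s),
\]
and each term has root mean square at most $\sqrt\eta N$ over the block. Hence both $N_{ij}/\bar N_{rs}-1$ and $\bar N_{rs}/N_{ij}-1$ have root mean square at most $\zeta=2\sqrt\eta/\delta$ over every block.

Suppose that $X$ has root mean square at most $\zeta$ over every block, and that $K$ is block-constant with values $K_{rs}\ge0$. Bounding each block of $K\circ X$ by its Frobenius norm gives
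\begin{align}
\|K\circ X\|\le\zeta\|(K_{rs}\sqrt{p_rp_s})\|=\zeta\|K\|.\label{eq:mult}
\end{align}
Let $U$ be the $p\times d$ matrix whose columns are the normalized indicators of the cells. By \eqref{eq:mult}, every symmetric $G$ satisfies
\begin{align}
\kappa(UGU^\top)^2\le(1+\zeta)\bar\kappa(G)^2.\label{eq:kk}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:W}]
Let $v$ be a unit eigenvector of $H$ with $|v^\top Hv|=\|H\|$. Let the $r$th column of $V$ be the normalized restriction of $v$ to $J_r$, or any unit vector supported on $J_r$ if that restriction vanishes. Put $G=V^\top HV$ and $H'=UGU^\top$. Then $\|H'\|=\|H\|$, and $H'$ satisfies the same semidefinite constraint as $H$. Since $H'/\max\{1,\kappa(H')\}$ is feasible in the definition of $h_*$ or $h_+$, we must have $\kappa(H')\ge1+\eps$.

Let $W$ equal $\bar N_{rs}G_{rs}/\sqrt{p_rp_s}$ on $J_r\times J_s$. Then
\[
\|W\circ H\|\ge\|V^\top(W\circ H)V\|=\bar\kappa(G)^2,\qquad q(W)^2\le(1+\zeta)\bar\kappa(G)^2,
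\]
where the second inequality follows from \eqref{eq:mult}. By \eqref{eq:kk}, $\|W\circ H\|/q(W)\ge(1+\eps)/(1+\zeta)$. This is at least $1+3\eps/4$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
Let $h$ be $h_*$ or $h_+$, and let $H$ be a maximizer, of rank one in the second case. Put $K=\Omega\circ H\circ H$, so that $\|K\|\le1$. Take a unit vector $v$ with $Hv=\pm hv$. Then $h^2v_i^2\le\sum_jH_{ij}^2\le(K\mathbf 1)_i/(\delta N)$. Since $h^2\ge c$, we obtain $\sum_iv_i^4\le1/(\delta^2p)$.

For a small $b>0$, set to zero the coordinates with $v_i^2>1/(bp)$. Then set to zero every cell whose remaining squared norm is less than $bp_r/p$. The resulting vector $w$ satisfies $|v-w|^2\le2b/\delta^2$. Choose $b=\gamma^2\delta^2/8$, so that $2|v-w|\le\gamma$.

Let the columns of $V$ be the normalized restrictions of $w$, with zero columns for the discarded cells. Then $V_{ir}^2\le1/(b^2p_r)$. The matrix $G^0=V^\top HV$ satisfies $G^0\succeq-I_d$ and $h\ge\|G^0\|\ge|w^\top Hw|\ge(1-\gamma)h$. By the Cauchy--Schwarz inequality, with sums over $J_r\times J_s$,
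\[
\bar N_{rs}(G^0_{rs})^2\le\sum K_{ij}\sum V_{ir}^2V_{js}^2\frac{\bar N_{rs}}{N_{ij}}\le(1+\zeta b^{-4})\sum K_{ij}.
\]
Hence $\bar\kappa(G^0)^2\le(1+\zeta b^{-4})\|U^\top KU\|\le1+2\gamma$ for small $\eta$. We take $G=(1-2\gamma)G^0$.
\end{proof}

\section{Proof of Lemma \ref{lem:mom}}\label{app:C}
By invariance, we may assume that $\mu=0$ and $\Sigma=I+\Delta$. First fix $\xi$ with $|\xi-1|\le kD/\sqrt p$. Put $S=S_k(W,\xi)$ and $\Delta_\xi=\Sigma-\xi I$, so that $\|\Delta_\xi\|_F\le CD$.

Expand $S$ as a sum over the triples and over indices $i_1,\dots,i_k$, with $i_{k+1}=i_1$. The $l$th factor contains two normal differences, attached to the indices $i_l$ and $i_{l+1}$. Different factors are independent. For fixed indices, the products of the fractions in the definition of $Y_t$ are at most $(\delta N)^{-3k}$. They sum to $1$ over all $3k$-tuples of subjects, and so to $1-O(1/N)$ over the distinct ones. Therefore,
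\[
\E S=\tr(W\circ\Delta_\xi)^k+O(D^k/N).
\]

By Wick's formula, $\E S^2$ is a sum over pairings of the $4k$ differences in two copies of $S$. There are two kinds of pairs. An \emph{internal} pair joins the two differences of one factor; combined with the term in $\xi$, it gives an entry of $\Delta_\xi$. A \emph{crossing} pair joins the two copies. It gives an entry of $\Sigma$ times an integer of modulus at most $2$, which vanishes unless the two differences share a subject. The pairing without crossing pairs contributes exactly $(\E S)^2$.

Consider a pairing with $2r\ge2$ crossing pairs. They involve $r$ factors in each copy, so only $O(N^{6k-r})$ choices of triples contribute. Expand each crossing $\Sigma$ as $I+\Delta$, and consider a term with $e\le2r$ identity matrices. The pairs are the edges of a loopless $2$-regular multigraph on the $2k$ indices. Take one of its cycles, with $y$ identity edges and $x$ other edges. Summing absolute values over its indices gives at most
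\[
CD^x\quad(x\ge2),\qquad CD\sqrt p\quad(x=1),\qquad p\quad(x=0).
\]
Since $x+y\ge2$, this is at most $CD^xp^{y/2}$, with a further factor $p^{-1/2}$ unless $y=0$ or $x+y=2$. The whole term is thus at most
\[
CN^{-r}D^{2k-e}p^{e/2}\le CN^{-(2r-e)/2}D^{2k}.
\]
It is $O(m^{-1/2}D^{2k})$ unless $e=2r$ and every crossing pair lies on a cycle of length two.

Such a cycle consists of two crossing pairs. In the remaining terms, therefore, the neighbors of a crossing factor are also crossing, and $r=k$. The choices of triples with more than $k$ shared subjects contribute $O(D^{2k}/N)$. If there are exactly $k$, then each triple contains exactly one. It must be the first member of the triple, because it is needed in both differences. The pairing then maps factors to factors and indices to indices, and so it is one of the $2k$ rotations and reflections of the cycle. Each contributes at most $\tr(W\circ W\circ Q)^k$, since $\sum_aM_{ai}M_{aj}/N_{ij}^2=Q_{ij}$ and $\sum_bM_{bi}/N_{ii}=1$. Hence
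\[
\operatorname{Var}S\le2k\tr(W\circ W\circ Q)^k+Cm^{-1/2}D^{2k},\qquad\E S^2\le CD^{2k}.
\]

It remains to substitute $\widehat\sigma^2$. The covariance of the $i$th and $j$th sample variances is at most $C\Sigma_{ij}^2/N$. Thus $\widehat\sigma^2-1=O_P(\|\Sigma\|_F/(p\sqrt N))$. This is both $O_P(N^{-1/2})$ and $O_P(D/p)$, because $\|\Sigma\|_F\le\min(p,\sqrt p+\|\Delta\|_F)$.

The polynomial $x\mapsto S_k(W,1+xD/\sqrt p)/D^k$ has degree at most $k$ and is bounded in $L^2$ at $x=0,\dots,k$. Its coefficients are therefore $O_P(1)$. As $\widehat\sigma^2$ corresponds to $x=O_P(p^{-1/2})$, we obtain $T_k(W)=S_k(W,1)+O_P(m^{-1/2}D^k)$. The lemma follows with $Z=S_k(W,1)-\E S_k(W,1)$.

\section{Proof of Lemma \ref{lem:key}}\label{app:D}
Put $\Gamma=I+G$ and $A_\pm=I\pm R$. For symmetric $\Theta\prec A_+^{-1}$, let $B=(I-\Theta)^{-1}-I$. Since $I\mp RB=(I-A_\pm\Theta)(I-\Theta)^{-1}$, the left side of the required inequality equals
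\[
\mathcal J(\Theta,R)=\tr G-\log\det\Gamma-\tr\Theta\Gamma-\frac12\sum_\pm\log\det(I-A_\pm\Theta).
\]
This function has a positive definite Hessian in $\Theta$. It tends to infinity at the boundary of the domain and, since $\Gamma\succ0$, at infinity. We take its unique minimizer, which is characterized by
\begin{align}
2\Gamma=\Gamma_++\Gamma_-,\qquad\Gamma_\pm=(A_\pm^{-1}-\Theta)^{-1}\succ0.\label{eq:stat}
\end{align}
By the implicit function theorem, the minimum $\psi(\rho)$ is smooth in $\rho$. Also, $\psi(0)=0$.

First, we verify the two side conditions. We have $(I+B)^{-1}=I-\Theta\succ RA_+^{-1}$. Hence $0\preceq R^{1/2}(I+B)R^{1/2}\prec I+R$, and so $\|R^{1/2}BR^{1/2}\|<1$. Since $\Gamma_+\succeq\Gamma_-$, \eqref{eq:stat} gives $\Gamma_+\succeq\Gamma$. Therefore,
\[
(I+B)^{-1}=\Gamma_+^{-1}+RA_+^{-1}\preceq(1+\|\Gamma\|\|R\|)\Gamma^{-1}.
\]

We next bound the derivatives of $\psi$. The matrices $T_\pm=\Theta(I-A_\pm\Theta)^{-1}$ are symmetric, and $\Gamma_\pm=A_\pm+A_\pm T_\pm A_\pm$. Thus $T_+\succ-A_+^{-1}$, and \eqref{eq:stat} becomes
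\begin{align}
2G=A_+T_+A_++A_-T_-A_-.\label{eq:GT}
\end{align}
The resolvent identity gives $F:=(T_+-T_-)/2=T_+RT_-$. Differentiating $\mathcal J$ at the minimizer gives $\partial\psi/\partial\rho_r=F_{rr}$.

Let $D=R(I-R^2)^{-1}=\diag(D_1,\dots,D_d)$. From $(I+2T_+R)T_-=T_+$ and
\[
I+2R^{1/2}T_+R^{1/2}\succeq I-2RA_+^{-1}=A_-A_+^{-1}\succ0,
\]
we obtain
\[
F=T_+R^{1/2}(I+2R^{1/2}T_+R^{1/2})^{-1}R^{1/2}T_+\preceq T_+A_+DA_+T_+.
\]
Let $w_\pm$ be the $r$th column of $D^{1/2}A_\pm T_\pm$. Then $w_+^\top w_-=F_{rr}$ and $|w_+|^2\ge F_{rr}$. By \eqref{eq:GT}, the $r$th column of $D^{1/2}G$ is $\{(1+\rho_r)w_++(1-\rho_r)w_-\}/2$. Its squared norm is
\[
\sum_sG_{rs}^2D_s=\frac{(1-\rho_r)^2}4|w_+-w_-|^2+\rho_r|w_+|^2+(1-\rho_r)w_+^\top w_-\ge F_{rr}.
\]
We have thus proved that $\partial\psi/\partial\rho_r\le\sum_sG_{rs}^2D_s$ on $[0,1)^d$.

Finally, we integrate along the flow $d\rho_r/dt=-D_r$, which starts at $\rho$ and tends to $0$. Along it, $df(\rho_r)^2/dt=-2D_r^2$, so that $\int_0^\infty D_r^2\,dt$ is half the initial value of $f(\rho_r)^2$. By the Cauchy--Schwarz inequality,
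\[
\psi(\rho)=\int_0^\infty\sum_rD_r\frac{\partial\psi}{\partial\rho_r}\,dt\le\sum_{r,s}G_{rs}^2\int_0^\infty D_rD_s\,dt\le\frac12\sum_{r,s}G_{rs}^2f(\rho_r)f(\rho_s).
\]

\section{Proofs of Lemmas \ref{lem:pair}--\ref{lem:net}}\label{app:E}
\begin{proof}[Proof of Lemma \ref{lem:pair}]
Write $V_a^\top V_a'=O^{1/2}XO^{1/2}$, where $X$ is a diagonal contraction. Put $H=V_aBV_a^\top$ and $H'=V_a'BV_a'^\top$. For $t\in[0,1]$, we have $\det(I-t^2HH')=\det\{I-t^2(SX)^2\}\ne0$. Hence
\[
(I+tH)^{-1}+(I+tH')^{-1}-I=(I+tH)^{-1}(I-t^2HH')(I+tH')^{-1}
\]
is nonsingular on $[0,1]$, and it is positive definite by continuity. The normal integral therefore converges and equals $\det(I-HH')^{-1/2}$. Its logarithm is $\sum_{l\ge1}\tr(SX)^{2l}/(2l)$. H\"older's inequality for Schatten norms gives $|\tr(SX)^{2l}|\le\tr S^{2l}$, and the lemma follows.
\end{proof}

If $v$ is uniform on the unit sphere of $\mathbb R^n$, a comparison of moments gives $\E\exp(\sqrt n\,t^\top v)\le e^{|t|^2/2}$. Take $t=X^\top g$ and average over a standard normal $g$. For $\|X\|^2\le1/2$, this gives
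\begin{align}
\E\exp(n|Xv|^2/2)\le\det(I-XX^\top)^{-1/2}\le\exp\|X\|_F^2.\label{eq:sub}
\end{align}
Below, $v_{rj}$ denotes the $j$th coordinate of $v_r$.

\begin{proof}[Proof of Lemma \ref{lem:Xi}]
Let $y_j$ be the columns of $\widetilde M_r/\sqrt N$, so that $|y_j|\le1$. Put $X_r=\widetilde M_r\diag(v_r)/\sqrt N$. Then $\bar e_r=|X_rv_r'|$ and $\|X_r\|_F\le1$. The matrix $X_rX_r^\top=\sum_jv_{rj}^2y_jy_j^\top$ has mean $\Psi_r=\widetilde M_r\widetilde M_r^\top/(Np_r)$, of norm at most $\eta$. Since distinct $v_{rj}^2$ are negatively correlated,
\[
\E\|X_rX_r^\top-\Psi_r\|_F^2=\sum_{i,j}\operatorname{Cov}(v_{ri}^2,v_{rj}^2)(y_i^\top y_j)^2\le3/p_r.
\]
Thus $\mathcal V_1=\{\max_r\|X_r\|^2\le2\eta\}$ has probability tending to one.

Choose conjugate exponents $b,b'$, depending only on $\gamma$, with $\nu=(1-\gamma)b^2<1$. By $(x+y)^2\le bx^2+b'y^2$ and H\"older's inequality, it suffices to bound
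\[
\prod_r\E(1-\rho_r^2)^{-\nu p_r/2}\qquad\text{and}\qquad\E\Bigl[\exp\Bigl\{\frac{(b'A)^2}{2\delta^2}\sum_rp_r|X_rv_r'|^2\Bigr\};\,V\in\mathcal V_1\Bigr].
\]
The density of $\rho_r$ is proportional to $(1-\rho^2)^{(p_r-3)/2}$, so each factor of the first expression tends to $(1-\nu)^{-1/2}$. The second expression is bounded by \eqref{eq:sub}, applied conditionally on $V$, provided that $\eta\le\delta^2/(2b'A)^2$. This restriction depends only on $\eps$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Let $\Pi_r$ be the orthogonal projection onto the row space of $M_r$. Its rank is at most $N$. Let $\mathcal V$ be the part of $\mathcal V_1$ on which (a) holds and $p_r\|\Pi_r\diag(v_r)\|^2\le N^{1/12}$ for all $r$.

The $r$th diagonal entry of $V_a^\top V_a$ is a $2$-Lipschitz function of $v_r$ with mean $\alpha_{ar}$. By concentration on the sphere, (a) fails with probability at most $2Nde^{-p/C}\to0$. With $T=N^{1/12}/2$, we also have
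\[
p_r\|\Pi_r\diag(v_r)\|^2\le T+\sum_j(\Pi_r)_{jj}\,p_rv_{rj}^21\{p_rv_{rj}^2>T\}.
\]
The mean of the last sum is at most $CNe^{-T/4}\to0$. Hence $\Pr(V\in\mathcal V)\to1$.

Given $V$, each $o_{ar}$ is a linear form in $v_r'$ of norm at most one. Since $\|G\|^2\le c/\delta$,
\[
\Pr(\mathcal S^c)\le2Nd\exp\{-\delta\gamma^2N/(2d_0)\}.
\]
Let $\mathcal K$ consist of the arrays whose $r$th column is $M_ry_r$ for some $y_r$ with $|y_r|\le N^{7/12}/p_r$, for every $r$. The $r$th column of $o$ is $M_r\Pi_r\diag(v_r)v_r'$. For $V\in\mathcal V$, apply \eqref{eq:sub} to $X=N^{-1/24}\sqrt{p_r/2}\,\Pi_r\diag(v_r)$, which has $\|X\|^2\le1/2$ and $\|X\|_F^2\le N/2$. Markov's inequality gives
\[
\Pr(V\in\mathcal V,\ o\notin\mathcal K)\le d\exp(N/2-N^{13/12}/4).
\]
This proves (b).

For (c) and (d), we use the dual Sudakov inequality \citep{PT}. It states that, for any seminorm $\|\cdot\|_0$ on $\mathbb R^n$, the Euclidean unit ball has a $t$-net in $\|\cdot\|_0$ of cardinality at most $\exp\{C(\E\|g\|_0)^2/t^2\}$. Here $g$ is standard normal and $C$ is universal. For $\|y\|_0=\max_a|(M_ry)_a|$, we have $(\E\|g\|_0)^2\le2p_r\log(2N)$. Thus $\mathcal K$ has an $\omega$-net in the maximum norm whose cardinality has logarithm at most
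\[
C\sum_r\frac{N^{7/6}\log N}{p_r\omega^2}\le C'N^{1/3}\log N.
\]
Let $\mathcal O$ consist of the admissible arrays of the form $(|z_{ar}|+\omega)$ with $z$ in this net. The entries of the arrays in $\mathcal K$ have modulus at most $N^{7/12}p_r^{-1/2}$, and (c) follows. If $V,V'\in\mathcal V$, then $|o_{ar}|\le\alpha_{ar}+\gamma$ by (a). Since $\omega\to0$, the array formed from a net point within $\omega$ of $o$ is admissible for large $m$. This proves (d).
\end{proof}

\end{document}
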